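\documentclass[amsmath,amssymb,nofootinbib,prd]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\par\noindent{\em Proof.}}{\hfill$\blacksquare$\smallskip}
\def\dt{{\delta\tau}}
\def\e{\epsilon}
\def\R{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cU{\mathcal{U}}
\def\He{\mathrm{He}}
\def\av#1{\langle#1\rangle}

\begin{document}

\title{Relevant Step Size Errors in the Continuum Limit of Inexact Monte Carlo Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent It has long been conjectured that the step size errors of the Langevin and Hybrid algorithms disappear in the continuum limit once the bare couplings are tuned. We disprove this conjecture. For a class of nearest-neighbour scalar field theories in any dimension we find the continuum limit of the fixed point distribution non-perturbatively. The step size enters it only through an antisymmetric mass matrix, which no mass counterterm can cancel and which we compute from the shadow Hamiltonian. For two fields of different mass and a generic interaction, every sufficiently small fixed step size gives the wrong limit: depending on how the coupling is scaled, either the two masses become equal or reflection positivity fails. We also find the exact rate at which the step size must vanish with the lattice spacing.
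\end{abstract}

\maketitle

\section{Introduction}

The Langevin \cite{batrouni} and Hybrid \cite{duane} algorithms integrate their equations of motion with a step size $\dt$ and have no acceptance test. Their fixed point is therefore some distribution $e^{-(S+\Delta S)}$ instead of the desired $e^{-S}$. A lattice action is itself only a means of reaching a continuum theory, so the important question is whether $\Delta S$ changes that theory.

Batrouni \emph{et al.}\ \cite{batrouni} argued that it does not, the new terms being irrelevant operators. Kronfeld \cite[\S4]{kronfeld} formulated this as a conjecture. If the step size is fixed in lattice units and the bare couplings are tuned towards the continuum limit, then the Langevin algorithm and the Hybrid algorithm with short trajectories should lie in the ``detailed-balance universality class'', and give the same physics as an exact algorithm. Clark and Kennedy \cite{ck} derived the asymptotic expansion of $\Delta S$ and objected to the argument of \cite{batrouni}, on the ground that exponentially small terms missed by the expansion may be relevant. They did not exhibit a theory whose continuum limit is changed.

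As far as we know the question has remained open. There are rigorous step size expansions for a fixed number of variables \cite{tt,lms}, and bounds on the bias of local marginals that are almost independent of the number of variables \cite{ccnw}. These do not identify the long-distance behaviour at fixed step size when the correlation length diverges. Renormalization group arguments suggest that weak violations of detailed balance are harmless for a single Ising-like field \cite{gjh}.

The purpose of this paper is to show that the conjecture is false, by solving the problem for a class of scalar theories. We couple light fields with strength $g$ to an auxiliary field whose mass is at the cutoff. Under an exact algorithm the mean force that the auxiliary field exerts is the gradient of a free energy. Under an inexact one it has a curl $\Omega$, which is generically non-zero and is proportional at leading order to $\dt^2(2\tau^2-\dt^2)$, where $\tau$ is the trajectory length (Theorem~\ref{thm:curl}). This curl acts as a mass term, of size $(g/a)^2\Omega$ in physical units at lattice spacing $a$, and it is the only trace of the step size in the continuum limit (Theorem~\ref{thm:limit}). A mass matrix in an action is symmetric, so it cannot cancel $\Omega$. The conclusion of Clark and Kennedy is thus correct, although the term responsible is a power of $\dt$.

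Two ingredients of this picture are known in non-equilibrium physics. A driven medium can exert a rotational mean force \cite{mn}. A non-reciprocal coupling put into a Langevin equation by hand is a relevant perturbation, and can produce an $O(2)$ symmetry at criticality \cite{rpj,dzrd,lorenzana}. It is also known that a finite step size drives a system out of equilibrium \cite{scc}. What we prove is that the leapfrog integrator generates such a coupling from a conservative force, and that this coupling controls the continuum limit of the actual Markov chain.

We define the algorithms and models in \S\ref{sec:model}, compute the curl in \S\ref{sec:curl}, and describe the continuum limit in \S\ref{sec:limit}. The estimates for a single site are collected in Appendix~\ref{app:site}, and those for the whole lattice in Appendix~\ref{app:lattice}.

\section{Algorithms and Models}\label{sec:model}

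\subsection{The Hybrid Algorithm}

One update for an action $S(q)$ draws a standard Gaussian momentum $p$ and takes $n$ {\em PQP} leapfrog steps of size $\dt$. The case $n=1$ is the Langevin algorithm. We write $\e=\dt$, $\tau=n\e$ and $h=\tau^2/2$. Eliminating the intermediate momenta gives
\begin{equation}
q_j=q_0+j\e p-\e^2\sum_{i<j}c_{ji}S'(q_i),\qquad c_{j0}=\tfrac12 j,\quad c_{ji}=j-i\ \ (i>0),
\label{eq:leap}
\end{equation}
and the new configuration is $q_n$. Since $\sum_ic_{ji}=j^2/2$, the weights $w_i=2c_{ni}/n^2$ sum to one. In $d\ge1$ dimensions we always take $\tau^2\le1/(6d)$.

\subsection{Scalar Fields with an Auxiliary Field}

On the lattice $(\mathbb Z/L\mathbb Z)^d$ we place fields $\phi_x\in\R^N$ and $\chi_x\in\R^{N'}$, where $N,N'\ge1$, with action
\begin{equation}
S=\tfrac12\sum_{\av{xy}}|\phi_x-\phi_y|^2+\sum_x\Bigl[\tfrac12g^2\phi_x\cdot M\phi_x+U(g\phi_x,\chi_x)\Bigr],\qquad
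U(s,\chi)=\tfrac12|\chi|^2+W(s,\chi).
\label{eq:action}
\end{equation}
Here $M$ is a symmetric matrix. This action is reflection positive and has all the symmetries of the lattice. The algorithm updates $q=(\phi,\chi)$ as a whole.

\begin{definition}
A smooth interaction $W$ is {\em admissible} if $W(-s,-\chi)=W(s,\chi)$, if $W(0,\cdot)$ and every derivative of $W$ of positive order are bounded, and if $\sup\|\partial_\chi^2W\|<\frac12$.
\end{definition}

We give this convex set the topology of uniform convergence of the bounded functions just listed.

\subsection{The Mean Force}

Freeze $s$ and apply the algorithm to the single-site action $U(s,\cdot)$. It has a unique fixed point $\pi_s$ (Lemma~\ref{lem:site}). Let $\chi_0,\dots,\chi_n$ be a trajectory started from $\pi_s$, and define the {\em mean force} and its Jacobian by
\begin{equation}
f(s)=\sum_{j<n}w_j\,\mathbb E\,\partial_sW(s,\chi_j),\qquad K=Df(0)=K^++\Omega,
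\end{equation}
with $K^+$ symmetric and $\Omega$ antisymmetric. For the exact distribution the corresponding quantity is $f_0=-\partial_s\ln\int e^{-U}d\chi$. It is a gradient, so it obeys the Maxwell relations $\Omega=0$.

We need the induced self-interaction of $\phi$ to be repulsive.

\begin{definition}
An admissible $W$ is {\em stable} if there is a $c>0$ such that, for $f_0$ and for the mean force of every allowed $(n,\dt)$, we have $K^+\le-c$ and $\frac12(Df(s)+Df(s)^\top)\ge K^+$ for all $s$.
\end{definition}

Every admissible $W$ becomes stable on subtracting $b\ln(1+|s|^2)$ with $b$ large, and this does not change $\Omega$. Indeed $f$ is odd and has uniformly bounded derivatives by Lemma~\ref{lem:site}, so $\|Df(s)-K\|\le C|s|^2/(1+|s|^2)$, and likewise for $f_0$. The Hessian of $-\ln(1+|s|^2)$ equals $-2$ at the origin and is at least $-2+2|s|^2/(1+|s|^2)$ everywhere.

\section{Failure of the Maxwell Relations}\label{sec:curl}

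In this section primes and $\nabla$ denote derivatives with respect to $\chi$, a colon denotes full contraction, and $\partial_\alpha=\partial/\partial s_\alpha$. The average $\av\cdot$ has weight $e^{-H}$, where $H=\frac12p^2+U$. Let $\cL=\nabla^2-U'\cdot\nabla$, and define $\psi_\alpha$ up to a constant, $I_\alpha$ and $\Xi$ by
\begin{equation}
-\cL\psi_\alpha=\partial_\alpha W-\av{\partial_\alpha W},\qquad
I_\alpha(s)=\av{U''':\psi_\alpha'''},\qquad
\Xi_{\alpha\beta}=(\partial_\alpha I_\beta-\partial_\beta I_\alpha)(0).
\label{eq:xi}
\end{equation}
These quantities do not depend on the algorithm.

\begin{theorem}\label{thm:curl}
For admissible $W$, uniformly in $n\ge1$,
\begin{equation}
\Omega=\frac{\dt^2\,(2\tau^2-\dt^2)}{96}\,\Xi+O(\dt^2\tau^4).
\label{eq:curl}
\end{equation}
If $N\ge2$ then $\Xi\ne0$ on an open dense set of admissible $W$.
\end{theorem}

The last statement is Lemma~\ref{lem:generic}. The rest of this section proves (\ref{eq:curl}). We suppress the index $\alpha$ and put $V=\partial_\alpha W$. We write $X\cong Y$ if $X-Y$ is the $\alpha$ component of a gradient in $s$. Here and in Appendix~\ref{app:site}, $X=O(\delta)$ means that $X/\delta$ and each of its derivatives in $(s,\chi,p)$ are bounded by polynomials in $(\chi,p)$, uniformly in $s$, $n$ and $\dt$. Such estimates may be differentiated in $s$.

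\subsection{The Shadow Hamiltonian}

As a formal series in $\e$, a leapfrog step $\cU$ is the flow of $\tilde H=H+\e^2H_2+\e^4H_4+\cdots$, where \cite{ck,hlw}
\[
H_2=\tfrac1{24}\bigl(2p\cdot U''p-|U'|^2\bigr),\qquad
H_4=\tfrac1{720}\bigl(-U''''[p,p,p,p]+6U'''[U',p,p]+12|U''p|^2-3U'\cdot U''U'\bigr).
\]
Let $R=\frac18(2\nabla^2U-|U'|^2)$ be the leading shift of the Langevin fixed point \cite{batrouni,ck}. Let $\av\cdot_1$ have weight $e^{-H_1}$, where $H_1=H+\e^2R$. For a function $X(s,\chi)=O(1)$ we measure how far this trial distribution is from being stationary by
\[
\cE_j(X)=\av{X\circ\cU^j-X}_1 .
\]

Put $\{A,B\}=\partial_pA\cdot B'-A'\cdot\partial_pB$, $\hat H=\{H,\cdot\}$ and $\cD=\{\tilde H,\cdot\}$. The difference
\[
Y=\tilde H-H_1=\tfrac1{12}\e^2\bigl(p\cdot U''p+|U'|^2-3\nabla^2U\bigr)+\e^4H_4+\cdots
\]
satisfies
\[
\cD Y=\{H_1,Y\}=\tfrac1{12}\e^2\bigl(U'''[p,p,p]-3p\cdot\nabla^2U'\bigr)+\e^4\bigl(\hat HH_4-\tfrac16R'\cdot U''p\bigr)+\cdots .
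\]
The flow of $\cD$ preserves the measure $e^{-\tilde H}$, so $\av{\cD Z}_1=-\av{Z\,\cD Y}_1$. By reversibility $\cE_j$ is even in $j$. With $t=j\e$ we therefore have
\[
\cE_j(X)=-\tfrac12t^2\av{\cD Y\,\cD X}_1-\tfrac1{24}t^4\av{\cD Y\,\cD^3X}_1-\cdots .
\]
The leading term of $\cD Y$ is a Hermite polynomial of degree three in $p$. It is orthogonal to the first two terms of $\cD X=(p+\frac16\e^2U''p)\cdot X'+\cdots$, and its pairing with $\hat H^3X$ is $\frac12\e^2\av{U''':X'''}$. Hence
\begin{equation}
\cE_j(X)=-\tfrac1{48}\e^2t^4\av{U''':X'''}+\tfrac12\e^4t^2\Bigl(\av{H_4\hat H^2X}+\tfrac16\av{R'\cdot U''X'}\Bigr)+O(\e^2t^6).
\label{eq:defect}
\end{equation}
Lemma~\ref{lem:remainder} shows that the remainder is uniform for $0\le j\le n$.

Let $P_jX$ be the average of $X\circ\cU^j$ over $p$, and let $\Psi$ solve $(1-P_n)\Psi=h(\sum_jw_jP_jV-f)$. By Lemma~\ref{lem:site}, $\Psi=\psi+O(\tau^2)$. Averaging the equation for $\Psi$ with $\av\cdot_1$ gives the exact identity
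\[
f=\av V_1+\sum_jw_j\cE_j(V)+h^{-1}\cE_n(\Psi).
\]
From (\ref{eq:defect}) we obtain
\begin{equation}
f=\av V_1-\tfrac1{24}\e^2\tau^2I+\e^4\Bigl(\av{H_4\hat H^2\psi}+\tfrac16\av{R'\cdot U''\psi'}\Bigr)+O(\e^2\tau^4).
\label{eq:f}
\end{equation}

\subsection{Removal of Gradients}

For a scalar $X$ that does not depend on $\alpha$, and for any vector field $Z$, integration by parts gives
\begin{equation}
\av{X'\cdot\psi'}=\av{XV}-\av X\av V=\av{\partial_\alpha X}-\partial_\alpha\av X\cong\av{\partial_\alpha X},\qquad
\av{R'\cdot Z}=-\tfrac14\av{U'':Z'}.
\label{eq:parts}
\end{equation}
Put
\[
E=\av{U'':V''},\qquad E_*=\tfrac12\av{(|U''|^2)'\cdot\psi'},\qquad I_*=\av{(U'')^2:\psi''}.
\]
By (\ref{eq:parts}) we have $E_*\cong E$. Differentiating the equation for $\psi$ twice and pairing it with $U''$ gives $I+2I_*+E_*=E$. Thus
\begin{equation}
I+2I_*\cong0 .
\label{eq:II}
\end{equation}
We now reduce the three remaining averages in (\ref{eq:f}).

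First, $\av{V+\e^2\partial_\alpha R}_1$ is the gradient of the free energy of $H_1$. Since $\partial_\alpha R=\frac14\cL V$ and $\av{\cL V}_1=\e^2\av{R'\cdot V'}_1$,
\[
\av V_1\cong-\tfrac14\e^4\av{R'\cdot V'}_1=\tfrac1{16}\e^4E+O(\e^6).
\]

Second, by (\ref{eq:parts}) and (\ref{eq:II}),
\[
\tfrac16\av{R'\cdot U''\psi'}=-\tfrac1{24}(E_*+I_*)\cong-\tfrac1{24}E+\tfrac1{48}I .
\]

Third, $\hat H^2\psi=(pp^\top-1):\psi''+\cL\psi$. The momentum average of $\partial_p^2H_4$ is $\frac1{60}(2(U'')^2-\cL U'')$, so the first part contributes $\frac1{60}(2I_*+I)\cong0$. The momentum average of $H_4$ is
\[
\bar H_4=\tfrac1{720}\bigl(-3\nabla^4U+6U'\cdot\nabla^2U'+12|U''|^2-3U'\cdot U''U'\bigr),
\]
and the second part contributes $-\av{\bar H_4'\cdot\psi'}\cong-\av{\partial_\alpha\bar H_4}$. The identities
\[
\av{U'\cdot\nabla^2V'}=\av{\nabla^4V},\qquad
\av{U'\cdot U''V'}=\av{V'\cdot\nabla^2U'}+E,\qquad
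\av{U'\cdot V''U'}=\av{\nabla^4V}+E
\]
give $720\av{\partial_\alpha\bar H_4}=(24-6-3)E$. Hence $\av{H_4\hat H^2\psi}\cong-\frac1{48}E$.

The multiples of $E$ cancel, since $\frac1{16}-\frac1{24}-\frac1{48}=0$. We are left with
\[
f_\alpha\cong-\tfrac1{48}\e^2(2\tau^2-\e^2)I_\alpha+O(\e^2\tau^4).
\]
Taking $\Omega_{\alpha\beta}=\frac12(\partial_\beta f_\alpha-\partial_\alpha f_\beta)(0)$ proves (\ref{eq:curl}).

\section{Equilibrium Distributions in the Continuum Limit}\label{sec:limit}

Choose a positive definite symmetric matrix $M_R$, the desired matrix of squared masses, and an exponent $\frac{12}{13}<\gamma\le1$. We let $a\to0$ with
\begin{equation}
g=a^\gamma,\qquad M=-K^++(a/g)^2M_R,\qquad aL\to\infty,
\label{eq:tune}
\end{equation}
and with $L$ bounded by some power of $1/a$. The case $\gamma=1$ is the canonical scaling of a mass term. Observe that $K^+$ is computed with the algorithm in use, so (\ref{eq:tune}) grants the conjecture an exact retuning of the critical bare masses. For a smooth compactly supported $J:\R^d\to\R^N$ the continuum field is
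\[
\Phi(J)=a^{1+d/2}\sum_xJ(ax)\cdot\phi_x .
\]

\begin{theorem}\label{thm:limit}
Let $W$ be stable and let $\tau$ be fixed. The number of steps $n$ may be fixed or may depend on $a$ in any way. For small $a$ the algorithm has a unique fixed point. Each moment of $\Phi(J)$ in this fixed point differs by $o(1)$ from that of a centred Gaussian of variance $(2\pi)^{-d}\int\hat J^\dagger C\hat J\,d^dk$, where $C(k)$ is the solution of
\begin{equation}
\Gamma C+C\Gamma^\top=2,\qquad \Gamma(k)=k^2+M_R+(g/a)^2\,\Omega .
\label{eq:lyap}
\end{equation}
For the exact distribution $e^{-S}$, tuned with $K=Df_0(0)$, the same holds with $C=(k^2+M_R)^{-1}$.
\end{theorem}

The proof is given in Appendix~\ref{app:lattice}, and involves no expansion in $\dt$ or $W$. When $\Omega=0$, and in particular when $N=1$, the theorem establishes the conjecture for these models. All step size errors, including exponentially small ones, are then absorbed into the bare mass.

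\subsection{Two Fields}

Take $N=2$ and $M_R=\mathrm{diag}(m_1^2,m_2^2)$, which can always be arranged by a rotation. Put
\[
z=k^2+\tfrac12(m_1^2+m_2^2),\qquad \mu=\tfrac12(m_1^2-m_2^2),\qquad \omega=(g/a)^2\Omega_{12}.
\]
The solution of (\ref{eq:lyap}) is
\begin{equation}
C=\frac1{z\,(z^2-\mu^2+\omega^2)}
\begin{pmatrix}z(z-\mu)+\omega^2&-\omega\mu\\-\omega\mu&z(z+\mu)+\omega^2\end{pmatrix}.
\label{eq:prop}
\end{equation}

\begin{corollary}
Let $W$ be stable with $\Xi\ne0$. There is a $\tau_0>0$, depending only on $W$ and $d$, such that the following hold for every fixed $\tau\le\tau_0$ and all $m_1\ne m_2$.
\begin{enumerate}
\item If $\gamma<1$ and $\dt$ is fixed, however small, the continuum limit consists of two free fields with the same squared mass $\frac12(m_1^2+m_2^2)$.
\item If $\gamma=1$ and $\dt$ is fixed, however small, the continuum limit is Euclidean invariant but not reflection positive.
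\item The continuum limit is that of the exact distribution if and only if $\dt=o(a^{1-\gamma})$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:curl}, for small fixed $\tau$ the quantity $|\omega|$ lies between two positive multiples of $(g\,\dt/a)^2$. In the first case $|\omega|\to\infty$, and $C\to1/z$.

In the second case $\omega$ is a non-zero constant. By the K\"all\'en--Lehmann representation \cite{gj}, a reflection positive propagator that is rational in $k^2$ has only simple real poles, with positive semidefinite residues. If $|\omega|>|\mu|$ then (\ref{eq:prop}) has complex poles, and if $|\omega|=|\mu|$ it has a triple pole. If $|\omega|<|\mu|$ its residue at $z=0$ has determinant $\omega^2/(\omega^2-\mu^2)<0$, so there is a ghost.

Finally, $C$ is continuous in $\omega\in[-\infty,\infty]$, and equals $(k^2+M_R)^{-1}$ only for $\omega=0$. This gives the third statement.
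\end{proof}

Such interactions exist, by Theorem~\ref{thm:curl} and the stabilization of \S\ref{sec:model}, which does not change $\Xi$. A single auxiliary field is enough. The first two statements include the Langevin algorithm, for which $\dt=\tau$.

\section{Conclusions}

We have shown that the step size errors of the Langevin and Hybrid algorithms can be relevant. For $\gamma<1$ the limits $a\to0$ and $\dt\to0$ do not commute. Moreover the continuum limit is then the same healthy free theory for every small fixed step size, and it is the wrong one. Comparing continuum extrapolations made at several step sizes would not reveal the error. For $\gamma=1$ the limit cannot be obtained from any reflection positive lattice action.

The power counting of \cite{kronfeld} restricts the dimension of the terms that can appear in the renormalized drift, but it does not force them to be gradients. A linear drift for $N$ fields has $N(N-1)/2$ more parameters than a mass term, and a generic interaction turns these on. An acceptance test \cite{hmc} removes the problem by making $e^{-S}$ the exact fixed point.

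Our models have Gaussian limits and a coupling that vanishes with the lattice spacing, and we do not expect the exponent $\frac{12}{13}$ to be optimal. We make no claim about gauge theories, whose symmetries may forbid an antisymmetric relevant term. Our result shows that this must be checked for each theory, because it does not follow from locality and a small step size.

\appendix

\section{The Single-Site Chain}\label{app:site}

We have $\frac12\le U''\le\frac32$ and $\e^2\sum_ic_{ji}\le h\le\frac1{12}$. Differentiate (\ref{eq:leap}) and use induction on the order. All derivatives of $\chi_j$ of positive order in $(s,\chi_0,p)$ are then uniformly bounded, and those of $\chi_n-\chi_0-\tau p$ are bounded by $Ch$. In particular $D_j=\partial\chi_j/\partial\chi_0$ satisfies $\|D_j-1\|\le2h$. This gives the familiar contraction for short trajectories (cf.\ \cite{ms}),
\begin{equation}
\|D_n\|=\Bigl\|1-h\sum_jw_jU''(s,\chi_j)D_j\Bigr\|\le1-\tfrac12h+3h^2\le1-\tfrac14h .
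\label{eq:contract}
\end{equation}
The same bounds hold if $s$ changes from step to step.

\begin{lemma}\label{lem:site}
The chain with frozen $s$ has a unique fixed point $\pi_s$. If $X=O(\delta)$ then $\pi_s(X)=O(\delta)$, and the equation $(1-P_n)\Psi=h(X-\pi_s(X))$ has a unique polynomially bounded solution with $\Psi(s,0)=0$. This solution is $O(\delta)$. For $X=\sum_jw_jP_jV$ it is $\psi+O(\tau^2)$, where $\psi(s,0)=0$ and $\psi=O(1)$.
\end{lemma}

\begin{proof}
Let $\chi^{(t)}$ be the state after $t$ trajectories, starting from $\chi$. A derivative $\partial_s^k\partial_\chi^l\chi^{(t)}$ of positive order obeys a recursion $y_{t+1}=D_ny_t+hr_t$. Here $r_t$ is a polynomial in lower derivatives with bounded coefficients, and if $l\ge1$ each of its monomials contains a $\chi$ derivative. By (\ref{eq:contract}) and induction, all these derivatives are bounded, and those with $l\ge1$ are at most $Ce^{-ht/8}$.

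The derivative with respect to the momentum of trajectory $t'$ is at most $C\tau(1-h/4)^{t-t'}$. So $\chi^{(t)}$ is a uniformly Lipschitz function of the momenta. Its mean is at most $|\chi|+C$, because $U'-\chi$ is bounded. Gaussian concentration now bounds all its moments.

Existence and uniqueness of $\pi_s$ follow from (\ref{eq:contract}). The estimates follow from the formulae $\pi_s(X)=\lim_tP_n^tX$ and $\Psi(s,\chi)=h\sum_{t\ge0}[P_n^tX(s,\chi)-P_n^tX(s,0)]$. The first of these also gives the uniqueness of $\Psi$.

For the last statement, Taylor expansion gives $(P_n-1)Z=h\cL Z+O(h^2)$ for $Z=O(1)$, and $X=V+O(h)$. A limit point of $\Psi$ as $\tau\to0$ is therefore a solution $\psi=O(1)$ of (\ref{eq:xi}). The estimate just proved, applied to $\Psi-\psi$, shows that this difference is $O(h)$.
\end{proof}

\begin{lemma}\label{lem:remainder}
The remainder $r_j$ in (\ref{eq:defect}) is $O(\e^8j^6)$ uniformly for $0\le j\le n$.
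\end{lemma}

\begin{proof}
For fixed $j$ the function $\cE_j(X)$ is smooth and even in $\e$, and the formal calculation gives its Taylor coefficients. So $r_0=0$, and $r_{\pm1}$ and $r_{\pm2}$ are $O(\e^8)$.

The explicit terms in (\ref{eq:defect}) have degree four in $j$. Each sixth difference of $r_j$ within $[-n,n]$ thus has the form $\av{Z\circ\cU-Z}_1$, where $Z=O(\e^5)$ is a fifth difference of $X\circ\cU^j$. Since $\cU$ preserves volume, this is the normalized integral of $Z\,(e^{-H_1\circ\cU^{-1}}-e^{-H_1})$. It is $O(\e^8)$, because $H_1\circ\cU^{-1}-H_1=O(\e^3)$. Evenness now gives $r_{\pm3}=O(\e^8)$, and summing six times gives the result.
\end{proof}

\begin{lemma}\label{lem:generic}
If $N\ge2$ then $\Xi_{12}\ne0$ on an open dense set of admissible $W$.
\end{lemma}

\begin{proof}
The function $\psi$ solves $\av{\psi'\cdot X'}=\av{VX}-\av V\av X$ for all $X$ in the Gaussian Sobolev space $H^1$ modulo constants. The weight $e^{-W(s,\cdot)}$ is bounded above and below. By the Lax--Milgram theorem, $\psi$ depends analytically on the bounded functions $W(s,\cdot)$ and $V$. Two integrations by parts write $I$ as the pairing of $\psi'$ with a polynomial in $\chi$ and derivatives of $W$. Hence $\Xi$ is continuous in $W$ and real analytic along line segments, and it suffices to find one $W$ with $\Xi_{12}\ne0$.

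Let $W$ depend on only one component of $\chi$, and take
\[
W=\lambda\,\vartheta(|s|)\,\vartheta(\chi/\rho)\,\bigl[s_1\He_3(\chi)+s_2\He_5(\chi)+\He_4(\chi)\bigr].
\]
Here $\He_k$ is the monic Hermite polynomial, and $\vartheta$ is an even smooth cutoff equal to one near the origin. This $W$ is admissible for small $\lambda$. The coefficient of $\lambda^3$ in $\Xi_{12}$ is a finite sum of Gaussian integrals built from products, derivatives and the inverse of $\cL_0=\nabla^2-\chi\cdot\nabla$. These operations are continuous on the intersection of the Gaussian Sobolev spaces, so as $\rho\to\infty$ the coefficient tends to its value without the cutoff.

We compute this value using Gaussian averages $\av\cdot_0$. For $V=\He_i$ the first two terms of $\psi$ in powers of $W$ are $\psi^{(0)}=\He_i/i$ and $\psi^{(1)}=\cL_0^{-1}(W'\psi^{(0)\prime})$, constants being discarded. Since $\av W_0=0$, the part of $I$ quadratic in $W$ is
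\[
\av{W'''\psi^{(1)\prime\prime\prime}}_0-\av{WW'''\psi^{(0)\prime\prime\prime}}_0 .
\]
Let $(i,j,k)$ be a permutation of $(3,4,5)$. Then $\Theta=\av{\He_i\He_j\He_k}_0=1440$, and each Wick pairing has $l=\frac12(i+j-k)$ lines joining the first two factors. Differentiating both of these factors once multiplies $\Theta$ by $l$, and doing so three times multiplies it by $l(l-1)(l-2)$. With $l'=i-l$, the coefficient in $I$ of the product of the amplitudes of $\He_j$ and $\He_k$ is therefore
\[
-\frac\Theta i\Bigl[(k-1)(k-2)\,l+(j-1)(j-2)\,l'+l(l-1)(l-2)+l'(l'-1)(l'-2)\Bigr].
\]
For $(i,j,k)=(3,5,4)$ this is $-8\Theta$, the coefficient of $\lambda^3$ in $\partial_2I_1$. For $(5,3,4)$ it is $-\frac{24}5\Theta$, the coefficient in $\partial_1I_2$. The coefficient in $\Xi_{12}$ is $\frac{16}5\Theta=4608$. So $\Xi_{12}\ne0$ for large $\rho$ and small $\lambda\ne0$.
\end{proof}

From now on $\tau$ is fixed, and constants may depend on $\tau$ but not on $n$. Drive a site by arbitrary inputs $s_{t,j}$, where $t$ labels the trajectory and $j<n$ the step. Define the force on trajectory $t$ and its static response by
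\[
V_t=\sum_jw_j\,\partial_sW(s_{t,j},\chi_{t,j}),\qquad \cK_t=\sum_{t',j'}\frac{\partial V_t}{\partial s_{t',j'}} .
\]
We write $V_t^s$ and $\cK_t^s=\partial_sV_t^s$ when all the inputs equal $s$ and the initial value $\chi_{0,0}$ is zero.

\begin{lemma}\label{lem:memory}
$V_t$ and $\cK_t$ are bounded. If $X$ is any of $\chi_{t,j}$, $V_t$ and $\cK_t$, then for $t'\le t$
\[
\Bigl|\frac{\partial X}{\partial\chi_{0,0}}\Bigr|\le Ce^{-ct},\qquad
\Bigl|\frac{\partial X}{\partial p_{t'}}\Bigr|+n\Bigl|\frac{\partial X}{\partial s_{t',j'}}\Bigr|\le Ce^{-c(t-t')} .
\]
The means of $V^s_t$ and $\cK_t^s$ converge exponentially to $f(s)$ and $Df(s)$, uniformly in $s$.
\end{lemma}

\begin{proof}
Each input enters with a coefficient $\e^2c_{ji}$ or $w_j$, which is at most $C/n$. Its effect is then damped by (\ref{eq:contract}). This proves the bounds for $\chi_{t,j}$ and $V_t$. The derivative $y_t$ of $\chi_{t,0}$ under a common shift of all inputs obeys $y_{t+1}=D_ny_t+r_t$. The coefficients $D_n$ and $r_t$ are bounded, and their derivatives obey the stated bounds. Differentiating this recursion gives the bounds for $y_t$, and hence for $\cK_t$. It also shows that the pair $(\chi_{t,0},y_t)$ forgets its initial value exponentially, which gives the last statement.
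\end{proof}

\section{Proof of Theorem~\ref{thm:limit}}\label{app:lattice}

We first show by averaging that $s=g\phi$ is uniformly small. We then show that the derivative of $\phi$ with respect to the momenta is nearly deterministic, so that $\Phi(J)$ is nearly linear in them. The idea of deducing a Gaussian limit from the linearized dynamics goes back to Naddaf and Spencer \cite{ns} in the reversible convex case. Here we have neither property.

Put
\[
\kappa=g/a,\qquad \eta=g^{1/3}\kappa^2,\qquad \ell=\ln(1/g),\qquad T=\lceil g^{-2/3}\rceil,\qquad t_0=\lceil g^{-3}\rceil,\qquad t_*=\lceil g^{-7}\rceil .
\]
The condition $\gamma>\frac{12}{13}$ says that $\kappa^2\eta=a^{13\gamma/3-4}$ is a positive power of $a$. It also gives $g^{13/6}\le a^2\le g^2$. We write $X\prec Y$ for $|X|\le C\ell^CY$, and call a quantity {\em negligible} if it is smaller than every power of $g$. We run the chain for $0\le t\le t_*$ and write $q_t=q_{t,0}$. By stability $c\le M\le C$.

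\subsection{The Free Propagator}

Let $\Delta$ be the lattice Laplacian. In terms of the Chebyshev polynomials $\mathsf T_j$ and $\mathsf U_j$ put
\[
A_j=\mathsf T_j(1+\tfrac12\e^2\Delta),\qquad B_j=j^{-1}\mathsf U_{j-1}(1+\tfrac12\e^2\Delta),\qquad A=A_n,\quad B=B_n .
\]
With $F_{t,j}=Ms_{t,j}+\partial_sW(s_{t,j},\chi_{t,j})$, the solution of (\ref{eq:leap}) for the light fields is
\begin{equation}
\phi_{t,j}=A_j\phi_t+j\e B_jp_t-g\e^2\sum_{i<j}c_{ji}B_{j-i}F_{t,i}.
\label{eq:duhamel}
\end{equation}
In equations for these fields $p_t$ means their own momenta.

The Chebyshev roots lie in $(-1,1)$. Thus each $A_j$ and $B_j$ is a product of factors $1+c_l\Delta$, with $c_l>0$ and $\sum_lc_l\le h$. Each factor is the transition kernel of a lazy random walk. So $A_j$ and $B_j$ are probability kernels, and $A_j-1$ and $B_j-1$ are $\Delta$ times kernels of bounded $\ell^1$ norm.

One factor of $A$ has $c_l\ge4\tau^2/\pi^2$. The $k$-step kernel of this lazy walk has a gradient of $\ell^1$ norm at most $C(k+1)^{-1/2}$. It follows that
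\begin{equation}
\|\Delta A^k\|_{\ell^1}\le\frac C{k+1},\qquad \max_xA^k(0,x)\le\frac C{\sqrt{k+1}}+\frac CL .
\label{eq:walk}
\end{equation}

Let $\tilde A=(1-g^2)A$ and $(\cG\xi)_t=\sum_{i<t}\tilde A^{t-1-i}\xi_i$. We use the supremum norm and the weighted norm
\[
\|\xi\|^2=\sum_{t\le t_*}e^{-2c_0a^2(t_*-t)}|\xi_t|_2^2,
\]
where $|\cdot|_2$ is the $\ell^2$ norm and $c_0>0$ is a sufficiently small constant.

\begin{lemma}\label{lem:kernel}
We have $\|\Delta\cG\xi\|\prec\|\xi\|$. If $\xi_t=\rho_t+Z_{t+1}-Z_t+\Delta Y_t$ with $Z_0=0$, then
\[
g^2\|\cG\xi\|+g\,|(\cG\xi)_{t_*}|_2\prec\|\rho\|+g\|Z\|+g\|Y\| .
\]
The bounds on $\Delta\cG\xi$ and $\cG\xi$ also hold in the supremum norm. There, sources of size polynomial in $1/g$ that acted at least $t_0$ steps earlier contribute negligibly.
\end{lemma}

\begin{proof}
Sum the $Z$ term by parts. The $\ell^1$ norms of $\tilde A^k$ have sum $O(g^{-2})$ and sum of squares $O(g^{-2})$. By (\ref{eq:walk}), those of $\Delta\tilde A^k$ and of $\tilde A^{k+1}-\tilde A^k$ have sum $O(\ell)$ and sum of squares $O(1)$. Since $a\le g$, this remains true after multiplication by $e^{c_0a^2k}$. Now apply the inequalities of Young and Cauchy--Schwarz. The last statement holds because $(1-g^2)^{t_0}$ is negligible.
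\end{proof}

For a bounded sequence $b_t$, taken to vanish for $t<0$, we shall use the decomposition
\begin{equation}
b_t=\bar b_t+Z_{t+1}-Z_t,\qquad \bar b_t=\frac1T\sum_{i=0}^{T-1}b_{t-i},\qquad Z_t=\sum_{i=1}^{T}\Bigl(1-\frac iT\Bigr)b_{t-i},\qquad |Z_t|\le CT .
\label{eq:block}
\end{equation}

\subsection{The Fixed Point and Typical Momenta}

Equation (\ref{eq:duhamel}) also holds with $\Delta-g^2M$ in place of $\Delta$ and the bounded force $\partial_sW$ in place of $F$. The resulting kernels $A^M$ and $B^M$ differ from $A$ and $B$ by $O(g^2)$. By the factorization above, $A^M$ contracts the supremum norm by a factor $1-cg^2$. Together with (\ref{eq:contract}) this gives
\begin{equation}
|q_{t+1}|_\infty\le(1-cg^2)|q_t|_\infty+C(1+|p_t|_\infty).
\label{eq:crude}
\end{equation}
Hence a fixed point exists, and in any fixed point each $L^k$ norm of $|q|_\infty$ is $\prec g^{-2}$. In particular the event $|q|_\infty>g^{-3}$ has negligible probability.

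Since $h\|S''\|\le\frac13+o(1)$, equation (\ref{eq:leap}) gives $\|\tau^{-1}\partial q_n/\partial p-1\|\le\frac12+o(1)$. So $p\mapsto q_n$ is a diffeomorphism, the transition density is positive, and the fixed point is unique.

Let $\zeta=\tau\cG Bp$. This Gaussian field has variance at most $C/g$ at each point, by (\ref{eq:walk}). For $r=1,2$ let $\cA_r$ be the set of momentum histories for which, at every site,
\begin{align*}
|p_t|,\quad g^{1/2}|\zeta_t|&\le r\ell&&(0\le t\le t_*),\\
T^{1/2}|\bar V_t^s-f(s)|,\quad T^{1/2}|\bar\cK^0_t-K|&\le r\ell&&(t_0\le t\le t_*,\ |s|\le\ell).
\end{align*}
Each of these quantities is a function of the momenta with bounded mean and bounded Lipschitz constant; for the last two this follows from Lemma~\ref{lem:memory}. It therefore exceeds $\ell/2$ with probability at most $Ce^{-c\ell^2}$. A union bound over sites, times and a net of values of $s$ of spacing $g$ shows that the complement of $\cA_1$ has negligible probability. Every point within Euclidean distance one of $\cA_1$ lies in $\cA_2$.

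The next two lemmas are deterministic. In both we assume that $p\in\cA_2$ and $|q_0|_\infty\le g^{-3}$. By (\ref{eq:crude}) all fields are then bounded by a power of $1/g$.

\subsection{Smallness of the Field}

\begin{lemma}\label{lem:small}
For $t\ge5t_0$ we have $s_{t,j}\prec\eta$ at every site. For $t\ge6t_0$ we have $\bar\cK_t-K\prec\eta$ at every site.
\end{lemma}

\begin{proof}
All bounds are in the supremum norm. We have $(s-g\zeta)_{t+1}=A^M(s-g\zeta)_t+O(g^2)$, so $|s_{t,j}|\le C$ for $t\ge t_0$. From then on (\ref{eq:duhamel}) gives $s_{t+1}-\tilde As_t\prec g$. Lemma~\ref{lem:kernel} gives $\Delta s_t\prec g$ for $t\ge2t_0$, and hence
\[
s_{t,j}-s_t\prec g\qquad(t\ge2t_0,\ 0\le j\le n).
\]
For $t\ge3t_0$ and $0\le i<T$, Lemma~\ref{lem:memory} now gives $V_{t-i}-V_{t-i}^{s_t}\prec gT$. The sequence $b_t=V_t-f(s_t)$ therefore satisfies $\bar b_t\prec T^{-1/2}+gT\prec g^{1/3}$.

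Put $G(s)=Ms+f(s)$ and write the update as
\[
s_{t+1}=A\bigl(s_t-hg^2G(s_t)\bigr)+g\tau Bp_t-hg^2\xi_t ,
\]
where
\[
\xi_t=\sum_jw_jB_{n-j}F_{t,j}-AG(s_t)=b_t+M\sum_jw_j(s_{t,j}-s_t)+\Delta Y_t
\]
and $Y_t$ is bounded for $t\ge t_0$. By (\ref{eq:block}) and Lemma~\ref{lem:kernel}, the field $z=g\zeta-hg^2\cG\xi$ satisfies $z_t\prec g^{1/3}$ for $t\ge4t_0$.

The remainder $y=s-z$ obeys
\[
y_{t+1}=A\bigl(y_t-hg^2G(y_t+z_t)+g^2z_t\bigr).
\]
The function $G$ is Lipschitz with $G(0)=0$. Stability and (\ref{eq:tune}) give $g^2y\cdot G(y)\ge a^2y\cdot M_Ry$. Since $g^4=o(a^2)$ and $A$ is a probability kernel,
\[
|y_{t+1}|_\infty\le(1-ca^2)|y_t|_\infty+Cg^2|z_t|_\infty .
\]
As $(1-ca^2)^{t_0}$ is negligible, $y_t\prec\kappa^2g^{1/3}=\eta$ for $t\ge5t_0$. This proves the first statement. Lemma~\ref{lem:memory} then gives $\cK_t-\cK_t^0\prec\eta$ for $t\ge6t_0-T$, and the second statement follows from the definition of $\cA_2$.
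\end{proof}

\subsection{The Linearized Dynamics}

We compare $\phi$ with the Gaussian process
\begin{equation}
\phi^\circ_{t+1}=Q\phi^\circ_t+\tau Bp_t,\qquad \phi^\circ_0=0,\qquad Q=A\bigl(1-hg^2(M+K)\bigr).
\label{eq:ou}
\end{equation}
Since $g^2(M+K)=a^2M_R+g^2\Omega$ and $\Omega$ is antisymmetric, $Q$ has norm at most $1-ca^2$ on $\ell^2$.

\begin{lemma}\label{lem:linear}
Let $u$ and $u^\circ$ be the first variations of $\phi$ and $\phi^\circ$ under a variation $(\delta q_0,\delta p)$ of the initial state and of all the momenta. Put $\sigma=|\delta p|_2+e^{-1/g}|\delta q_0|_2$. Then
\[
a\,|u_{t_*}-u^\circ_{t_*}|_2\prec\kappa^2\eta\,\sigma .
\]
\end{lemma}

\begin{proof}
The Jacobian of one trajectory is bounded, so up to time $6t_0$ variations grow by at most $e^{C/g^3}$. The weight of these times in $\|\cdot\|$ is at most $e^{-1/g^4}$. They, and the initial variation itself, therefore contribute at most $\sigma$ to each estimate below.

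Lemma~\ref{lem:memory} gives $\max_j\|\delta F_{\cdot,j}\|\le C(g\max_j\|u_{\cdot,j}\|+\sigma)$. Inserting this in the variation of (\ref{eq:duhamel}) gives $\max_j\|u_{\cdot,j}\|\le C(\|u\|+\sigma)$. Put $\nu=\sigma+g^2\|u\|$. Then the sequence $u_{t+1}-\tilde Au_t$ has norm at most $C\nu$, so $\|\Delta u\|\prec\nu$ by Lemma~\ref{lem:kernel}. Using (\ref{eq:duhamel}) again,
\begin{equation}
\|u_{\cdot,j}-u\|\prec\nu\qquad(0\le j\le n).
\label{eq:slow}
\end{equation}

In the chain rule for $\delta V_t$ replace each $u_{t',j'}$ by $u_t$. By (\ref{eq:slow}), telescoping, and the exponential decay in Lemma~\ref{lem:memory},
\[
\Bigl\|\sum_jw_j\delta F_{\cdot,j}-g(M+\cK)u\Bigr\|\prec g\nu+\sigma .
\]
It follows that $u_{t+1}=Qu_t+\tau B\delta p_t-hg^2\xi_t$, where
\[
\xi_t=(\cK_t-K)u_t+\rho_t+\Delta Y_t,\qquad \|\rho\|\prec\nu+\sigma/g,\qquad \|Y\|\le C(\|u\|+\sigma/g).
\]

Apply (\ref{eq:block}) to $b_t=\cK_t-K$, which gives
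\[
b_tu_t=\bar b_tu_t-Z_{t+1}(u_{t+1}-u_t)+(Z_{t+1}u_{t+1}-Z_tu_t).
\]
By Lemma~\ref{lem:small} the first term has norm $\prec\eta\|u\|+\sigma$. By (\ref{eq:slow}) the second has norm $\prec T\nu$. The third is a time difference, and $g\|Zu\|\le Cg^{1/3}\|u\|$. Lemma~\ref{lem:kernel} now shows that $v=hg^2\cG\xi$ satisfies
\begin{equation}
\|v\|+g^{-1}|v_{t_*}|_2\prec\eta\|u\|+\sigma/g .
\label{eq:v}
\end{equation}

The sequence $r=u-u^\circ+v$ obeys $r_{t+1}=Qr_t+(\tilde A-Q)v_t$, with $\tilde A-Q=O(g^2)$. The bound on $Q$ gives
\begin{equation}
\|r\|+a^{-1}|r_{t_*}|_2\le C(\kappa^2\|v\|+\sigma),\qquad \|u^\circ\|\le C\sigma/a^2 .
\label{eq:r}
\end{equation}
Thus $\|u\|\prec\sigma/a^2+\kappa^2\eta\|u\|$. As $\kappa^2\eta$ is a positive power of $a$, the last term may be absorbed, and $\|u\|\prec\sigma/a^2$. The right side of (\ref{eq:v}) is then $\prec\eta\sigma/a^2$. The bounds at time $t_*$ in (\ref{eq:v}) and (\ref{eq:r}) complete the proof.
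\end{proof}

\subsection{The Gaussian Limit}

Let $X(q_0,p)$ be $\Phi(J)$ evaluated on $\phi_{t_*}-\phi^\circ_{t_*}$. The coefficients of the linear functional $\Phi(J)$ have $\ell^2$ norm at most $Ca$. On $\cA_2$, Lemma~\ref{lem:linear} therefore gives $|\nabla_pX(0,p)|_2\prec\kappa^2\eta$. Integrating the lemma along the segment from $0$ to $q_0$ shows that $X(q_0,p)-X(0,p)$ is negligible there, whenever $|q_0|_\infty\le g^{-3}$.

For a standard Gaussian measure and $2\le k<\infty$ one has $\|Z-\mathbb EZ\|_{L^k}\le C_k\|\,|\nabla Z|_2\|_{L^k}$, with $C_k$ independent of the dimension \cite{pisier}. Apply this to
\[
Z=\bigl(1-\mathrm{dist}(p,\cA_1)\bigr)_+\,X(0,p).
\]
The cutoff is $1$-Lipschitz and vanishes outside $\cA_2$. It differs from one with negligible probability, while by (\ref{eq:crude}) each moment of $X$ is at most a power of $1/g$. Its effect is thus negligible. Moreover $\mathbb EX(0,p)=0$, because $S$ is even. Drawing $q_0$ from the fixed point, we conclude that
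\[
\|X\|_{L^k}\prec\kappa^2\eta\qquad\hbox{for every }k,
\]
so these norms tend to zero. Since $q_{t_*}$ is then also distributed according to the fixed point, it only remains to find the covariance of $\phi^\circ_{t_*}$.

This differs negligibly from the stationary covariance of (\ref{eq:ou}). Write the symbol of the latter at lattice momentum $ak$ as $a^{-2}C_a(k)$, so that
\[
C_a=QC_aQ^\top+2ha^2B^2 .
\]
The bound on $Q$ shows that $C_a$ is uniformly bounded. For bounded $k$ we have $Q=1-ha^2\Gamma+O(g^4)$, $a^2\Gamma=O(g^2)$ and $B=1+O(a^2)$. Hence
\[
\Gamma C_a+C_a\Gamma^\top=2+O(g^4/a^2).
\]
The map $Z\mapsto\Gamma Z+Z\Gamma^\top$ has a uniformly bounded inverse, because $\Gamma+\Gamma^\top\ge2M_R$. So $C_a-C\to0$ locally uniformly, and $C$ is uniformly Lipschitz in $k^2$. The variance of $\Phi(J)$ is a Riemann sum of mesh $2\pi/(aL)\to0$, whose tails are controlled by the smoothness of $J$. This proves the theorem for the inexact algorithms.

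\subsection{The Exact Distribution}

Integrating out $\chi$ leaves the Gaussian measure of covariance $\Sigma=(-\Delta+a^2M_R)^{-1}$, multiplied by $\exp(-\sum_x\mathcal V(g\phi_x))$. Here $\nabla\mathcal V(s)=f_0(s)-Ks$. The function $\mathcal V$ is even and, by stability, convex. Its Hessian is at most $C|s|^2$.

For such a measure the Brascamp--Lieb inequalities \cite{bl} state that $\mathrm{Var}\,Z\le\mathbb E(\nabla Z\cdot\Sigma\nabla Z)$, and that centred absolute moments of linear functionals are at most their Gaussian values. In particular $\mathbb E|\phi_x|^4\le C/a^2$, and the moments of $\Phi=\Phi(J)$ are bounded.

Write $\Phi=J_a\cdot\phi$ and $v=\Sigma J_a$, so that $|v|_2\le C/a$. Integration by parts in the direction $v$ gives
\[
\mathbb E\,\Phi^{k+1}=k\,(J_a\cdot\Sigma J_a)\,\mathbb E\,\Phi^{k-1}-\mathbb E(Z\Phi^k),\qquad Z=g\sum_xv_x\cdot\nabla\mathcal V(g\phi_x).
\]
We have $\mathbb EZ=0$ and $\mathrm{Var}\,Z\le Ca^{-2}g^8|v|_2^2\,\mathbb E|\phi_0|^4\le Cg^8/a^6\to0$. The moments therefore converge to those of the Gaussian field with propagator $(k^2+M_R)^{-1}$. This completes the proof of Theorem~\ref{thm:limit}.\hfill$\blacksquare$

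\end{document}
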